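# How much can Des-q forget? Tight memory bounds for retraining feature-weighted splits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Des-q algorithm of Kumar et al. retrains a decision tree by $k$-means clustering under Pearson feature weights. It keeps every old example in quantum-accessible memory, and its authors suggest erasing or compressing old data to make room. We determine how far this can go when the retrained split must approximate the optimal weighted $k$-means cost within a multiplicative factor, with exact weights and no assumption on cluster sizes. For fixed $k\ge2$, sufficiently many examples $N$, and $d$ features of $O(\log N)$ bits, the memory needed to retrain one split is
$$d^{\lfloor\log_2(k+1)\rfloor}$$
up to factors polylogarithmic in $Nd$. The lower bound holds for quantum memory, any finite approximation ratio and a single new example. The upper bound is a classical one-pass sketch that achieves any fixed ratio $1+\epsilon$; it finds the centroids by exhaustive search. The same exponent gives the size of $k$-means coresets valid under all feature weightings. At depth two, compression fails: retraining a binary tree with a constant ratio at every node can require $\Omega(N/\log N)$ qubits with $O(\log N)$ features.

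## 1 Introduction

A model that is retrained periodically must remember something about its old data. Des-q [1] remembers all of it. The $N$ examples are stored in a KP-tree of size $\tilde O(Nd)$, and new batches are appended. Each retraining recomputes the Pearson correlation of every feature with the label, then splits the nodes by $k$-means clustering with these correlations as feature weights.

The running time claimed in [1] is polylogarithmic in $N$, but the memory is linear. Kumar et al. list this as a limitation and propose erasing old examples or compressing them, for instance by principal component analysis [1, Sec. 7]. For ordinary $k$-means both ideas work, and summaries with $\mathrm{poly}(k/\epsilon)$ points exist [2]. Those summaries are built for a fixed metric, whereas in Des-q the metric depends on data that has not yet arrived. This leads to our question: *how much of the old data must be kept in order to cluster it under feature weights that are not yet known?*

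In this work we answer the question for splits with a multiplicative guarantee. Up to logarithmic factors, the memory is $d$ for $k=2$, $d^2$ for $3\le k\le6$, $d^3$ for $7\le k\le14$, and so on. Quantum memory does not lower the exponent.

Sec. 2 reviews earlier work, Sec. 3 explains the exponent, and Sec. 4 summarizes the results. Sec. 5 proves the lower bounds and Sec. 6 the upper bounds. Standard tools are collected in Appendix A.

### 1.1 Terminology used in the paper

1. A dataset $P$ has at most $N$ examples. Each has a feature vector in $\mathcal X=\{0,\dots,2^b-1\}^d$ and a $b$-bit label.
2. Throughout, $k\ge2$ and $\rho=\lfloor\log_2(k+1)\rfloor$, so that
$$2^\rho-1\le k\le 2^{\rho+1}-2.\tag{1}$$
3. A *query* is a weight vector $w\in\mathbb R^d_{\ge0}$ together with a nonempty set $C\subset\mathbb R^d$ of at most $k$ centroids. It is *$s$-sparse* if $w$ has at most $s$ nonzero entries. We write
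$$\|z\|_w^2=\sum_j w_jz_j^2,\qquad f_{w,C}(x)=\min_{c\in C}\|x-c\|_w^2,\qquad F_{w,C}=\sum_{x\in P}f_{w,C}(x),$$
and drop the subscripts when the query is fixed. This is the distance in Eq. (1) of [1].
4. The *Pearson weight* of a feature is its absolute correlation with the label, or zero if either is constant. Normalizing $w$ affects nothing below.
5. A set $C$ is an *$\alpha$-split* if $F_{w,C}\le\alpha\min_{C'}F_{w,C'}$.
6. A *retraining scheme with ratio $\alpha$* encodes the old data in a classical or quantum memory. From that memory and a new batch it outputs, with probability at least $2/3$, an $\alpha$-split of the combined data under the Pearson weights of the combined data. Its running time is unrestricted.
7. An *all-weights $\epsilon$-coreset* is a weighted subset of $P$ whose cost is $(1\pm\epsilon)F_{w,C}$ for every query.

## 2 Related work

Des-q is built on $q$-means [3]. Cornelissen et al. [4] give classical and quantum algorithms and query lower bounds for one approximate Lloyd iteration on stored data. Space bounds for axis-parallel decision trees appear in [5, 6]. None of these concerns a metric that changes after compression.

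Coresets for a fixed metric are usually obtained by sensitivity sampling [7, 8], which we also use. Some coresets serve several powers of the distance at once [9], and others allow points with missing coordinates [10]. In the latter case the ignored coordinates belong to the data point and are not chosen by the query.

The closest model is that of Cormode, Dickens and Woodruff [11], where a set of columns is revealed after the data has been summarized. They prove $2^{\Omega(d)}$ space lower bounds for counting distinct projected rows and for other frequency statistics. Our first lower bound adapts their use of constant-weight words and their subwords. For queries on $t$ columns they note the upper bound of about $d^t$ obtained by summarizing every $t$-subset. We show that $k$-means admits the exponent $\lfloor\log_2(k+1)\rfloor$ for any number of columns and arbitrary nonnegative weights, and that this exponent is optimal.

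Our upper bounds use several familiar ideas. Sampling features is a form of Maurey's empirical method, and the length-squared estimator is the one used by Tang [12]. Shifted grids go back to [13], and estimating a sum from subsampled level sets is in the spirit of [14]. The score in Sec. 6.3 is the analogue for linear codes of edge connectivity in cut sparsification [15]; see [16] for code sparsification.

## 3 Motivation of our method

Suppose that $w$ selects a few Boolean features. The cost is then zero exactly when every row agrees with some centroid on those features. On $\rho$ features, $k$ centroids can occupy all patterns but one. The cost therefore reveals whether any row has the remaining pattern, and there are about $d^\rho$ such questions.

Larger sets of features might seem to reveal more, since separating a row from $k$ centroids can take $k$ coordinates. However, any $k+1$ distinct Boolean patterns can be interpolated by polynomials of degree $\rho$. So about $d^\rho$ monomials suffice to detect a row that agrees with no centroid. The upper bounds turn this detection into a $(1\pm\epsilon)$ estimate of the cost, for numerical features and arbitrary weights.

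## 4 Summary of results

For fixed $k,\epsilon,\alpha$, for $b=\Theta(\log N)$ and for large enough $N$, we obtain the following. Here $\tilde O$ hides factors polylogarithmic in $Nd$.

| Task | Lower bound | Upper bound |
|---|---|---|
| Retrain one split | $\Omega(d^\rho)$ qubits, any finite ratio (Theorem 5.1) | $\tilde O(d^\rho)$ bits, ratio $1+\epsilon$ (Theorem 6.5) |
| All-weights coreset | $\binom d\rho$ examples (Theorem 5.2) | $\tilde O(d^\rho)$ examples (Theorem 6.4) |
| Retrain to depth two with ratio $\alpha$ at each node; $k=2$, $d=\Theta(\log N)$ | $\Omega(N/\log N)$ qubits (Theorem 5.3) | $O(N\log^2N)$ bits (keep the data) |

When $k$ grows, the bounds in the first two rows are $d^{\Theta(\log k)}$, provided that $k$, $1/\epsilon$ and $\log N$ are at most polynomial in $d$.

The upper bounds take three steps.

**Step 1** [*Few features*]: Every query is, up to a factor $1-\epsilon$, an average of queries on $O(k^4/\epsilon^2)$ features.

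**Step 2** [*Cells and parities*]: For such a query, we round the examples to a grid and encode the cells as bit strings. If all but one member of a set lie close to centroids, the parities of the monomials of degree at most $\rho$ determine the rounded cost of the remaining member.

**Step 3** [*Sampling*]: Importance sampling gives the coreset. Storing the parities of random subsets gives the sketch.

**Limitations.** The lower bounds use exact weights and unbalanced clusters. Des-q assumes clusters of size $\Omega(N/k)$ and tolerates additive errors, and our lower bounds do not apply to that weaker requirement. They limit any version that guarantees the quality of its splits on all inputs. The upper bounds concern the centroids of a split, not its leaf labels, and they bound memory, not running time.

## 5 Lower bounds on memory

### 5.1 Retraining one split

We use the following device twice. Suppose that every old row occurs once with label $0$ and once with label $1$. Then all old covariances with the label vanish. Let there be $N_0$ old examples, with column means $\mu_j$, and add one example $x^*$ with label $1$. The centered sum of products of feature $j$ and the label becomes
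$$\frac{N_0}{N_0+1}\cdot\frac{x_j^*-\mu_j}{2}.\tag{2}$$
So one new example decides which features have nonzero weight.

**Theorem 5.1.** *Let $d\ge6\rho$, let $n=\binom{\lceil d/2\rceil}{\rho-1}$ and let $N\ge13n$. For some $b=O(\log N)$, every retraining scheme with a finite ratio uses $\Omega(nd)$ qubits, and hence $\Omega((d/2\rho)^\rho)$ qubits. This holds for binary labels and a batch of one example.*

*Proof.* For $k=2$, let the old examples be $0$ with label $0$ and $z\in\{1,2\}^d$ with label $1$. Let the new example repeat the first. All weights equal $1$ and the optimal cost is zero, so the output reveals $z$. Fact A.1 gives $\Omega(d)$.

Now let $k\ge3$ and $r=\rho-1\ge1$. Divide the features into a set $A$ of size $\lceil d/2\rceil$ and a set $J$ of size $\lfloor d/2\rfloor$. We encode one string $\beta_T\in\{0,1\}^J$ for each $r$-subset $T\subset A$. Write $\mathbf 1_T$ for an indicator vector, and take these rows:

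1. $(\mathbf 1_T,\beta_T)$ and $(\mathbf 0,\mathbf 1-\beta_T)$ for each $r$-subset $T\subset A$;
2. $(\mathbf 1_{T'},\mathbf 0)$ and $(\mathbf 1_{T'},\mathbf 1)$ for each $T'\subset A$ with $|T'|<r$;
3. the constant rows $(i,\dots,i)$ for $2\le i\le k-2^\rho+2$.

Since $|A|\ge3r$, we have $\sum_{i<r}\binom{|A|}i\le n$ and $2^\rho\le2n$. So there are at most $6n$ rows. Include each row with both labels. Every column is nonconstant, and its mean $\mu_j$ is positive and independent of the encoded strings.

To recover the bit $\beta_{T,j}$, put $S=T\cup\{j\}$. Insert the example with label $1$ that equals $0$ on $S$ and $\mu$ elsewhere. By (2), the weights are positive exactly on $S$.

The combined data has the following patterns on $S$:

- all $2(2^r-1)$ Boolean patterns that are not all ones on $T$;
- the pattern $(\mathbf 1,\beta_{T,j})$, since only one Boolean row is all ones on $T$;
- the $k-2^\rho+1$ constant patterns of the third group.

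There are exactly $k$ of them. The optimal cost is zero, so a split with any finite ratio must list these patterns. It therefore reveals $\beta_{T,j}$.

Any one of the $n|J|$ bits can thus be recovered from the memory with probability $2/3$, and Fact A.1 gives the bound. Finally, multiplying all entries by the number of rows makes $\mu$ integral and keeps $b=O(\log N)$. ∎

The instance has $O(n)$ examples, so a constant number of qubits is needed per matrix entry. On it, no compression method, including principal component analysis, saves more than a logarithmic factor. Seeding by $k$-means++ in the weighted distance finds the zero-cost split. The bound therefore also applies to reproducing the exact classical version of Des-q with that seeding.

### 5.2 Erasing examples

**Theorem 5.2.** *For $d\ge\rho$ there is a set of $\binom d\rho$ Boolean points such that every all-weights $\epsilon$-coreset with $\epsilon<1$ contains all of them.*

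*Proof.* Take the points $\mathbf 1_T$ with $|T|=\rho$. Given $T$, use $w=\mathbf 1_T$ and the $2^\rho-1\le k$ centroids $\mathbf 1_{T'}$ with $T'\subsetneq T$. The only point with nonzero cost is $\mathbf 1_T$. ∎

### 5.3 Retraining two levels

As in Des-q, the weights are computed once on the whole dataset, and each example goes to the child with the nearest centroid. A tree has *ratio $\alpha$* if every internal node carries an $\alpha$-split of the examples that reach it.

**Theorem 5.3.** *Fix $\alpha\ge1$ and let $k=2$. For every sufficiently large even $d$ there are $N=2^{\Theta(d)}$ and $b=O(\log N)$ such that retraining a depth-two tree of ratio $\alpha$, with success probability $2/3$, requires $\Omega(N/\log N)$ qubits. One new example suffices.*

*Proof.* Put $t=d/2$, $n=\binom dt$, $g=6t$ and $W=\lceil64\alpha ng^2\rceil$. For each $t$-subset $T$ of the features, take a row $z_T$ with entries $g+\beta_{T,j}$ for $j\in T$ and zero elsewhere. The $\beta_{T,j}$ are arbitrary bits. Add $W$ copies each of $p=\mathbf 0$ and $q=(2g-2)\mathbf 1$. Include every row with both labels.

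Append the $O(d^2)$ bits describing the column sums to the memory. To recover $\beta_T$, insert the example $x^*$ with label $1$ that equals $q$ on $T$ and $\mu$ elsewhere. There are now $N=4W+2n+1=\Theta(d^2n)$ examples.

*The weights.* All entries lie in $[0,2g-2]$. At least $99.9\%$ of the examples are copies of $p$ and $q$, in equal numbers. So every column has mean and standard deviation within $1\%$ of $g-1$, both before and after the insertion. By (2), the weights vanish outside $T$ and are within a factor $2$ of each other on $T$. Scale them to sum to $1$. Then $w_j\ge1/(2t)$ for $j\in T$.

*The root.* With $\bar x=\sum_jw_jx_j$, we have
$$\|x-p\|_w^2-\|x-q\|_w^2=4(g-1)\big(\bar x-(g-1)\big).\tag{3}$$
Here $\bar z_T\ge g$, while $\bar z_{T'}\le(g+1)(1-\tfrac1{2t})\le g-2$ for $T'\ne T$. Thus (3) has absolute value at least $4(g-1)$ on every example. It is positive exactly on $z_T$, $x^*$ and the copies of $q$.

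The split $\{p,q\}$ costs at most $2n(g+1)^2\le4ng^2$. Each of $p,q$ occurs $2W$ times, so an $\alpha$-split has one centroid within distance $1/4$ of each. Replacing $p,q$ by these centroids changes (3) by at most $2(g-1)+1/8$. No example changes side.

*The second level.* The child near $q$ therefore receives exactly two patterns on $T$, those of $q$ and $z_T$. Its optimal cost is zero, so its split reveals $\beta_T$.

By Fact A.1, the memory has $\Omega(nt)-O(d^2)=\Omega(N/d)$ qubits. Scaling the entries as in Theorem 5.1 makes them integers. ∎

## 6 Matching upper bounds

Fix $0<\epsilon<1$ and put $s=\lceil(80k^2/\epsilon)^2\rceil$. We prove the results with error $O(\epsilon)$; dividing $\epsilon$ by a constant gives the stated forms.

### 6.1 Reduction to few features

**Lemma 6.1.** *For every query $(w,C)$ there is an explicit, finitely supported distribution over $s$-sparse weight vectors $u$ such that, for all $x\in\mathbb R^d$,*
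$$(1-\epsilon)f_{w,C}(x)\le\mathbb E_u f_{u,C}(x)\le f_{w,C}(x).$$

The proof is in Appendix B. The inequality is pointwise, so it can be summed over $P$ or over any weighted subset. It therefore suffices to preserve the costs of all $s$-sparse queries.

These queries define few subsets of the data. Fix any function $p:P\to\mathbb R$ and consider the sets
$$\{x\in P: f_{w,C}(x)\ge\theta\,p(x)\},\qquad (w,C)\ s\text{-sparse},\ \theta>0.\tag{4}$$
Given a set $I$ of at most $s$ features containing the support of $w$, each such set is an intersection of at most $k$ halfspaces in the coordinates $((x_j,x_j^2)_{j\in I},p(x))$. By the Sauer–Shelah lemma there are at most $d^s(N+1)^{k(2s+2)}$ sets in all. Write this number as $e^\Lambda$, so that $\Lambda=O(ks\log(Nd))$.

### 6.2 Cells and parities

We first define a family of Boolean functions that depends on neither the data nor the query.

For $\ell\in\mathbb Z$ and a shift $i\in\{0,\dots,k\}$, divide the line into left-closed, right-open intervals with endpoints $2^\ell(\mathbb Z+\frac i{k+1})$. The *name* of an interval is the least element of $\{0,\dots,2^b-1\}$ that it contains, if there is one. Let $\nu_{\ell,i}$ send each value in this range to the name of its interval. This map is the identity for $\ell\le0$ and is zero for $2^\ell\ge(k+1)2^b$. So there are only $O(k(b+\log k))$ distinct maps.

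Identify the possible names with elements of $\mathbb F_{2^m}$, where $m=\lceil\log_2(2^b+k)\rceil$. This leaves at least $k$ spare names. The *code* of a name $a$ is $(a,a^3)\in\mathbb F_2^{2m}$.

A *probe* is a function on $\mathcal X$ that returns one bit of the code of some $\nu_{\ell,i}(x_j)$. A *monomial* is a product of at most $\rho$ probes, including the empty product. The number of monomials is at most
$$H=\big(O(dk(b+\log k)^2)\big)^\rho.\tag{5}$$

Now fix an $s$-sparse query with support $I$, a threshold $\theta>0$ and an accuracy $0<\eta\le1/2$. Put
$$\delta=\frac{\eta^2}{16s(k+1)^2}.\tag{6}$$
For each $j\in I$ choose a width $h_j=2^{\ell_j}$ with
$$\tfrac12\,\eta\sqrt{\theta/(sw_j)}<h_j\le\eta\sqrt{\theta/(sw_j)}.$$
Choose a shift for which every centroid coordinate $c_j$ is at least $h_j/(2(k+1))$ away from all endpoints. Such a shift exists because each centroid excludes at most one of the $k+1$ shifts.

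The products of these intervals are *cells* in $\mathbb R^I$. Write $[x]$ for the cell of $x$. A cell is *central* if it contains a centroid. Let $\operatorname{dist}(z)$ be the least $w$-distance from the midpoint of a cell $z$ to the midpoint of a central cell.

**Lemma 6.2.** *For every $x$ we have $|\operatorname{dist}([x])-\sqrt{f(x)}|\le\eta\sqrt\theta$. If $f(x)<\delta\theta$, then $[x]$ is central.*

*Proof.* Every point is within distance $\eta\sqrt\theta/2$ of the midpoint of its cell, which gives the first claim. If $\|x-c\|_w^2<\delta\theta$, then $|x_j-c_j|<h_j/(2(k+1))$ for all $j\in I$. Hence $[x]=[c]$. ∎

In each coordinate, give distinct spare names to the unnamed intervals that contain a centroid coordinate. Call a cell *named* if all its intervals have names. Central cells and cells of points of $\mathcal X$ are named.

We identify a named cell $z$ with the concatenation of its codes in $\mathbb F_2^{2m|I|}$. Let $\phi(z)$ list all products of at most $\rho$ of these bits. As functions of $x\in\mathcal X$, the entries of $\phi([x])$ are among the monomials counted in (5). Let
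$$V=\operatorname{span}_{\mathbb F_2}\{\phi(c):c\text{ a central cell}\}.$$

**Lemma 6.3.** *Let $z,z'$ be named cells.*

*(i) If $z$ is not central, then $\phi(z)\notin V$.*

*(ii) If $\phi(z)+\phi(z')\in V$, then $\operatorname{dist}(z)=\operatorname{dist}(z')$.*

*Proof.* If (i) failed, $\phi$ would sum to zero on a nonempty set of at most $k+1<2^{\rho+1}$ cells. This contradicts Fact A.2.

For (ii), if either cell is central then both are, by (i), and both distances vanish. So assume that $z\ne z'$ and that neither is central. Then $\phi$ sums to zero on a set $Z$ consisting of $z$, $z'$ and some central cells. By Fact A.2 and (1),
$$2^{\rho+1}\le|Z|\le k+2\le2^{\rho+1}.$$
So $Z$ contains all the central cells, and by Fact A.2 it is an affine subspace.

Translation by $z+z'$ preserves $Z$ and exchanges $z$ with $z'$. It therefore permutes the central cells. It remains to show that it preserves distances between midpoints.

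The projection of $Z$ to the code of feature $j$ is an affine subspace contained in $\{(a,a^3)\}$. By Fact A.3 it has at most two points. Thus the cells of $Z$ use at most two intervals in coordinate $j$, and the translation either fixes or exchanges them. In both cases it preserves absolute differences of midpoints in that coordinate. ∎

Part (ii) is what keeps the exponent of the sketch at $\rho$ when $k=2,6,14,\dots$. For these $k$ the parities may fail to identify a cell, but they still determine its distance from the centroids.

### 6.3 Erasing: a coreset for all weights

**Theorem 6.4.** *Every dataset of at most $N$ points of $\mathcal X$ has an all-weights $\epsilon$-coreset of size $H\cdot\mathrm{poly}(k,1/\epsilon)\log(Nd)$.*

*Proof.* Let $\mathcal M$ be the $\mathbb F_2$-span of the monomials, viewed as functions on $P$. Let $\lambda(x)$ be the least support size of a function $\psi\in\mathcal M$ with $\psi(x)=1$. We claim that
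$$\sum_{x\in P}1/\lambda(x)\le\dim\mathcal M\le H.\tag{7}$$
The first inequality holds for every linear space of functions, with $1/\lambda(x)=0$ where all of them vanish. Take a nonzero function whose support $R$ is smallest. Every $x\in R$ has $\lambda(x)=|R|$, so $R$ contributes $1$. Deleting $R$ from the domain lowers the dimension and does not increase any remaining $\lambda(x)$. Induction proves (7).

Fix an $s$-sparse query and an example $x$ with $f(x)>0$. Apply Sec. 6.2 with $\theta=f(x)$ and $\eta=1/2$. By Lemma 6.2, $[x]$ is not central. By Lemma 6.3(i), some linear functional vanishes on $V$ and equals $1$ on $\phi([x])$. It defines $\psi\in\mathcal M$ with $\psi(x)=1$, supported on examples in noncentral cells. Each of those costs at least $\delta f(x)$. Therefore
$$\lambda(x)f(x)\le F/\delta.\tag{8}$$

Put $\Gamma=6\Lambda/(\epsilon^2\delta)$ and $p(x)=\min\{1,\Gamma/\lambda(x)\}$. Form $Q$ by keeping each $x$ independently with probability $p(x)$, with weight $1/p(x)$. By (7), $\mathbb E|Q|\le\Gamma H$.

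Examples with $p(x)=1$ cause no error. For the others, put
$$R_\theta=\{x:p(x)<1,\ f(x)\ge\theta p(x)\},\qquad p(R_\theta)=\sum_{x\in R_\theta}p(x).$$
By (8), $R_\theta$ is empty for $\theta>F/(\delta\Gamma)$. The error in the cost is thus
$$\int_0^{F/(\delta\Gamma)}\big(|Q\cap R_\theta|-p(R_\theta)\big)\,d\theta .$$
By Bernstein's inequality, a fixed set $R$ satisfies
$$\big||Q\cap R|-p(R)\big|\le\epsilon\,p(R)+6\Lambda/\epsilon$$
except with probability $2e^{-2\Lambda}$. By the count of the sets (4), this holds for all queries and thresholds at once, except with probability $2e^{-\Lambda}$. The error is then at most $\epsilon F+6\Lambda F/(\epsilon\delta\Gamma)=2\epsilon F$.

With positive probability this event holds together with $|Q|\le2\Gamma H$. Lemma 6.1 extends the guarantee to all queries. ∎

### 6.4 Compressing: a one-pass sketch

Writing down the coreset takes about $d^{\rho+1}$ bits. The following sketch removes the extra factor $d$.

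Put $\eta=\epsilon/40$ and define $\delta$ by (6). Let $L$ be the least integer with $(1+\eta)^{-L}\le\eta/N$. Let $\gamma=\delta^2/(8L)$ and $M=\lceil c\Lambda/\gamma^4\rceil$, for a large constant $c$.

> **Algorithm 1: Sketch for retraining**
>
> **Step 1.** For each power of two $p\in[\gamma\eta/(2N),1]$, create $M$ *trials* of rate $p$. Each trial stores one bit per monomial, initially zero.
>
> **Step 2.** When an example $(x,y)$ arrives, each trial selects it independently with probability equal to its rate. A trial that selects it adds the value of every monomial at $x$ to the corresponding bit, modulo 2.
>
> **Step 3.** Update the number of examples and the sums of $x_j$, $x_j^2$, $x_jy$, $y$ and $y^2$. Discard the example and the coin flips.

**Theorem 6.5.** *Algorithm 1 stores $H\cdot\mathrm{poly}(k,1/\epsilon,\log(Nd))$ bits. For every fixed stream of at most $N$ examples, with probability at least $1-1/N$, these bits determine a $(1\pm\epsilon)$ estimate of $F_{w,C}$ for all queries simultaneously. They also determine a $(1+\epsilon)$-split under the Pearson weights of the stream.*

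*Proof.* The size bound follows from the choice of parameters.

*The good event.* Take $p(x)=1$ in (4). For each set $R$ of that form, consider the events that a trial selects at least one element of $R$, and that it selects at least two. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, the frequency of each such event among the trials of each rate is within $\gamma^2$ of its probability. Assume this from now on. The rest of the argument is deterministic.

Fix an $s$-sparse query, and let $n(t)=|\{x\in P:f(x)\ge t\}|$.

*Testing one trial.* Given $\theta$, build the cells of Sec. 6.2. If the trial selected the set $B$, its stored bits include
$$\sigma=\sum_{x\in B}\phi([x]).$$
Say that the trial *accepts* if some named cell $z$ satisfies $\sigma+\phi(z)\in V$ and $\operatorname{dist}(z)\ge\sqrt\theta$. This can be decided from the sketch.

If $B$ is empty, the trial rejects by Lemma 6.3(i). Suppose that $B$ is nonempty and contains at most one example of cost at least $\delta\theta$. Let $x$ be its most costly example. All the others lie in central cells, so $\sigma+\phi([x])\in V$. By Lemma 6.3(ii), the trial accepts exactly when $\operatorname{dist}([x])\ge\sqrt\theta$. By Lemma 6.2, it accepts if $f(x)\ge(1+\eta)^2\theta$ and rejects if $f(x)<(1-\eta)^2\theta$.

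*Estimating one level.* Suppose we know a positive upper bound $U\ge F$, and let $\eta U/N\le\theta\le U$. Use the trials whose rate satisfies $\gamma\theta/(2U)<p\le\gamma\theta/U$.

For $t\ge\delta\theta$ we have $p\,n(t)\le pU/t\le\gamma/\delta$. So a trial selects at least two examples of cost at least $\delta\theta$ with probability at most $(\gamma/\delta)^2$. It selects some example of cost at least $t$ with probability between $p\,n(t)-(\gamma/\delta)^2$ and $p\,n(t)$.

On the good event, the fraction of accepting trials therefore lies between
$$p\,n\big((1+\eta)^2\theta\big)-4(\gamma/\delta)^2\quad\text{and}\quad p\,n\big((1-\eta)^2\theta\big)+4(\gamma/\delta)^2.$$
Dividing this fraction by $p$ gives a number $\hat n(\theta)$ with
$$n\big((1+\eta)^2\theta\big)-\frac U{L\theta}\ \le\ \hat n(\theta)\ \le\ n\big((1-\eta)^2\theta\big)+\frac U{L\theta}.\tag{9}$$

*Summing the levels.* Put $\theta_i=U(1+\eta)^{-i}$ and
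$$\hat F=\sum_{i=0}^{L-1}(\theta_i-\theta_{i+1})\,\hat n(\theta_i).$$
The additive errors in (9) contribute at most $\eta U$ in total. The function $n$ is nonincreasing, vanishes beyond $U$, and has integral $F$. Also $N\theta_L\le\eta U$. Comparing the sum with the integral gives
$$\frac F{(1+\eta)^3}-2\eta U\le\hat F\le\frac F{(1-\eta)^2}+\eta U.$$
Hence $|\hat F-F|\le5\eta U\le U/8$.

*Finding the scale.* If $f$ vanishes on $\mathcal X$, return zero. Otherwise start with $U=N\max_{\mathcal X}f$, and halve $U$ as long as $\hat F\le U/4$. Each halving preserves $U\ge F$. If $U$ falls below the least positive value of $f$ on $\mathcal X$, then $F=0$ and we return zero. Otherwise we stop with $F>U/8$, and so $|\hat F-F|\le40\eta F=\epsilon F$.

*General queries and retraining.* For an arbitrary query, average these estimates over the distribution of Lemma 6.1. The sums in Step 3 determine the Pearson weights. Some optimal split consists of cluster means, whose coordinates are rationals in $[0,2^b]$ with denominators at most $N$. Minimizing the estimate over this finite family gives a $(1+O(\epsilon))$-split. ∎

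To obtain a retraining scheme, run Algorithm 1 on the old data, keep its state, and continue on the new batch. For fixed $k,\epsilon$ and $b=O(\log N)$, (5) gives memory $\tilde O(d^\rho)$, which matches Theorem 5.1.

## 7 Conclusion

For a single split with a multiplicative guarantee and fixed $k$, the $\tilde O(Nd)$ memory of Des-q can be replaced by $\tilde O(d^{\lfloor\log_2(k+1)\rfloor})$ classical bits. No classical or quantum scheme achieves a smaller exponent. A binary split needs little more space than its two centroids, while the same guarantee at every node of a depth-two tree can require memory nearly linear in $N$.

Two questions remain open. One is whether near-optimal centroids can be extracted from the sketch in polynomial time for fixed $k$ and $\epsilon$. The other is how the exponent for coresets changes when only balanced clusterings must be preserved.

## References

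[1] N. Kumar, R. Yalovetzky, C. Li, P. Minssen, M. Pistoia. Des-q: a quantum algorithm to provably speedup retraining of decision trees. arXiv:2309.09976.

[2] D. Feldman, M. Schmidt, C. Sohler. Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering. arXiv:1807.04518.

[3] I. Kerenidis, J. Landman, A. Luongo, A. Prakash. q-means: a quantum algorithm for unsupervised machine learning. NeurIPS 2019.

[4] A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang. Do you know what q-means? arXiv:2308.09701.

[5] M. Bressan, G. Damay, M. Sozio. Fully-dynamic decision trees. arXiv:2212.00778.

[6] H. Ta, H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394.

[7] M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA 2010.

[8] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.

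[9] O. Bachem, M. Lucic, S. Lattanzi. One-shot coresets: the case of k-clustering. arXiv:1711.09649.

[10] V. Braverman, S. H.-C. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering with missing values. arXiv:2106.16112.

[11] G. Cormode, C. Dickens, D. P. Woodruff. Subspace exploration: bounds on projected frequency estimation. PODS 2021.

[12] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

[13] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM, 1985.

[14] P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[15] A. Benczúr, D. Karger. Approximating s-t minimum cuts in Õ(n²) time. STOC 1996.

[16] S. Khanna, A. Putterman, M. Sudan. Code sparsification and its applications. SODA 2024.

[17] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999.

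[18] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

## A Ingredients

**Fact A.1** (Random access codes [17]). *If $n$ bits are encoded in a quantum state from which any chosen bit can be recovered with probability at least $2/3$, then the state has $\Omega(n)$ qubits.*

**Fact A.2** (Reed–Muller codes [18, Ch. 13]). *Let $Z\subseteq\mathbb F_2^n$ be nonempty, and suppose that every monomial of degree at most $\rho$ sums to zero over $Z$. Then $|Z|\ge2^{\rho+1}$. If equality holds, $Z$ is an affine subspace.*

The hypothesis says that the indicator of $Z$ lies in the dual code $\mathrm{RM}(n-\rho-1,n)$. The conclusion is the standard description of the minimum-weight words of that code.

**Fact A.3.** *The set $\{(a,a^3):a\in\mathbb F_{2^m}\}$ contains no affine plane over $\mathbb F_2$.*

*Proof.* A plane would give $e\ne0$ and $e'$ for which $(a+e)^3+a^3=e'$ has four solutions $a$. The left side is the quadratic $ea^2+e^2a+e^3$. ∎

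## B Proof of Lemma 6.1

The case $w=0$ is trivial. Otherwise delete the features of weight zero and rescale the others so that $w=\mathbf 1$. Merge any centroids that now coincide. A weight $u_j$ below corresponds to $u_jw_j$ in the original coordinates.

For each pair of centroids with difference $v$, consider the distribution $(v_j^2/\|v\|^2)_j$ on features. Let $\pi$ be the average of these distributions and the uniform one. At most $k^2$ distributions are averaged, so $\pi_j>0$ and
$$\pi_j\ge\frac{v_j^2}{k^2\|v\|^2}$$
for every such $v$.

Draw $j_1,\dots,j_s$ independently from $\pi$, and put
$$u=\frac1s\sum_{i=1}^s\frac{e_{j_i}}{\pi_{j_i}},$$
where $e_j$ is the $j$-th unit vector. Then $\mathbb Eu=\mathbf 1$. Since $f_{u,C}(x)$ is concave in $u$, the upper bound follows.

Write $\langle z,v\rangle_u=\sum_ju_jz_jv_j$ and $\tau=k/\sqrt s\le\epsilon/(80k)$. For every centroid difference $v$ and every vector $z$,
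$$\operatorname{Var}\langle z,v\rangle_u\le\frac1s\sum_j\frac{z_j^2v_j^2}{\pi_j}\le\tau^2\|z\|^2\|v\|^2.\tag{10}$$

Fix $x$, let $c$ be its nearest centroid, and put $z=x-c$. For each other centroid $c+v$, define
$$G_v=\big(\|z\|_u^2-\|z-v\|_u^2\big)_+=\big(\langle2z-v,v\rangle_u\big)_+ .$$
Then $f_{u,C}(x)\ge\|z\|_u^2-\sum_vG_v$, and $\mathbb E\|z\|_u^2=\|z\|^2=f_{w,C}(x)$. It suffices to prove $\mathbb EG_v\le80\tau\|z\|^2$ for each $v$.

*Case 1: $\|v\|\le8\|z\|$.* Since $c$ is nearest, $\langle2z-v,v\rangle_u$ has nonpositive mean. The expectation of its positive part is at most its standard deviation. By (10),
$$\mathbb EG_v\le\tau\|2z-v\|\|v\|\le80\tau\|z\|^2.$$

*Case 2: $\|v\|>8\|z\|$.* Let $E$ be the event $\|v\|_u^2<\|v\|^2/2$, and put $\xi=\langle z,v\rangle_u-\langle z,v\rangle$. Outside $E$,
$$\langle2z-v,v\rangle_u\le2\xi-\frac{\|v\|^2}4\le\frac{4\xi^2}{\|v\|^2}.$$
By (10), this contributes at most $4\tau^2\|z\|^2$ to $\mathbb EG_v$.

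On $E$ we use $G_v\le\|z\|_u^2$. Let $E_i$ be the event that the sum defining $\|v\|_u^2$, with the $i$-th draw omitted, is below $\|v\|^2/2$. Then $E\subseteq E_i$, and $E_i$ is independent of $j_i$. The shortened sum has mean at least $\frac34\|v\|^2$ and variance at most $\tau^2\|v\|^4$. Chebyshev's inequality gives $\Pr[E_i]\le16\tau^2$. Hence
$$\mathbb E\big[\|z\|_u^2\,\mathbf 1_E\big]\le\frac1s\sum_{i=1}^s\mathbb E\!\left[\frac{z_{j_i}^2}{\pi_{j_i}}\right]\Pr[E_i]\le16\tau^2\|z\|^2.$$
So $\mathbb EG_v\le20\tau^2\|z\|^2\le80\tau\|z\|^2$.

Summing over at most $k-1$ vectors $v$ gives a total loss of at most $\epsilon\|z\|^2$. ∎
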